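# Fixed-budget Quadratic Voting Is within $O(1/m^2)$ of the Best Mechanism without Money in Large Elections with Regular Symmetric Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theorems for *Quadratic Voting* (QV) assume that votes are bought with money, whereas practical versions hand out a fixed budget of credits. We compare fixed-budget QV with the best of all mechanisms without money, including those designed with full knowledge of the prior. We treat elections of one winner among $m$ outcomes and bundles of $m$ referenda, letting the population and then the budget grow. Agents are i.i.d. Their utilities are independent across issues, with bounded densities and Poincaré constants, and are identically distributed (single winner) or symmetric about zero (referenda). We prove that QV has Bayes–Nash equilibria which obtain a $1-O(1/m^2)$ fraction of the optimal gain over a random decision. For referenda, every symmetric equilibrium does so when the population is even and the budget is not a square. With identically distributed issues of kurtosis $\kappa$, giving up money costs a fraction $(\kappa-1+o(1))/(8m)$ of the first-best gain, so asymptotically all of QV's loss is unavoidable. For single-winner elections we also find the exact coefficient of $1/m^2$, and the exact optimum for three outcomes with uniform utilities.

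## 1 Introduction

One-person-one-vote (1p1v) records which alternative an agent prefers, but not by how much. QV elicits intensity by selling $x$ votes for $x^2$, and in large binary elections it approaches the utilitarian optimum (Lalley and Weyl 2018). Since selling votes is often unacceptable, Posner and Stephanopoulos (2017) give every agent equal credits to spread over several referenda. Georgescu et al. (2024) formalize a fixed-budget version that elects one of several outcomes, and argue informally that the results for QV with money carry over to it.

They cannot carry over exactly. Without money, an agent whose utilities all double has the same preferences over lotteries, so no mechanism can learn the size of its stake. The right benchmark is therefore the best mechanism without money. Such a mechanism may use arbitrary messages and be tuned to the distribution of utilities. QV ignores this distribution, yet we show that it gives up almost nothing.

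**Related work:** QV with money and several outcomes is studied by Eguia et al. (2019) and Monroe and Waggoner (2024). Quadratic credit budgets go back to Hylland and Zeckhauser (1980), who obtain Pareto efficiency for continuous public goods. Other budgeted voting schemes appear in Casella (2005), Casella and Gelman (2008) and Hortala-Vallve (2012). Jackson and Sonnenschein (2007) approach the first best by linking many decisions through quotas that depend on the prior. Ball and Kattwinkel (2023) show that quotas are optimal for an ex-post decision error guarantee. Our criterion is expected welfare.

For two outcomes, weighted majority rules are optimal without money (Azrieli and Kim 2014). For more outcomes, Weber (1978) and Giles and Postl (2014) compare particular families of voting systems, and Kim (2017) shows that an incentive compatible cardinal rule can beat every ordinal rule. We know of no published result that compares QV with all mechanisms more finely than the first-best benchmark allows.

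We borrow several tools. Section 4 uses a feasibility inequality in the style of Border (1991) and Goeree and Kushnir (2023), and arrives at a problem over convex functions like that of Rochet and Choné (1998). Lemma 2 adapts the idea of Myerson's (2000) offset theorem. The function $\tau$ in Theorem 4 is constructed like the Stein kernels of Courtade, Fathi and Pananjady (2019).

**Our Contributions:** First, in Section 3, we compute the limiting welfare of symmetric equilibria of fixed-budget QV, with integer votes and no smoothing. Second, in Section 4.1, we prove the main result: for regular symmetric priors, no mechanism without money improves on this welfare by more than a factor $1+O(1/m^2)$. In single-winner elections, exchangeable log-concave priors with arbitrary correlation cost at most an extra factor $\log^2 m$ in the error. Finally, in Sections 4.2 and 4.3, we compute the exact asymptotic losses for identically distributed issues and solve Weber's three-outcome model. There, the optimal ballot set is bounded by six cycloid arcs, and QV obtains 99.997% of its welfare.

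## 2 Preliminaries

There are $n$ agents and $m$ issues. Agent $i$ privately knows its utility vector $u^i\in\mathbb R^m$, and these vectors are i.i.d. copies of $u$. Table 1 describes the two formats. In it, $\Pi$ is the orthogonal projection onto $H$, and the $Z_a$ are independent standard normal variables.

*Table 1: The two election formats.*

| | Single winner ($m\ge3$) | Referenda ($m\ge2$) |
|---|---|---|
| Space $H$ | $\{x:\sum_a x_a=0\}$ | $\mathbb R^m$ |
| Outcomes $\Omega$ | $\{\Pi e_1,\dots,\Pi e_m\}$ | $\{-1,1\}^m$ |
| Symmetries $G$ | permutations of coordinates | sign changes of coordinates |
| Constant $\gamma$ | $\mathbb E\max_{a\le m} Z_a/\sqrt{m-1}$ | $\sqrt{2/\pi}$ |

Outcome $x$ gives agent $i$ utility $u^i\cdot x$. *Welfare* is the expected sum of utilities, so a uniformly random outcome has welfare zero. We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The support function of a compact convex set $K\subset H$ is $h_K(z)=\max_{v\in K}z\cdot v$. For almost every $z$, the maximizer is unique and equals $\nabla h_K(z)$.

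**Standing assumption.** The law of $u$ is $G$-invariant and has a finite second moment. The vector $\Pi u$ has a density on $H$ and lies in each nonempty open cone of $H$ with positive probability.

### 2.1 Mechanisms without money

**Definition 1.** A *mechanism without money* is a measurable map $f:(\mathbb R^m)^n\to\operatorname{conv}\Omega$ whose interim outcomes $q_i(u)=\mathbb E[f\mid u^i=u]$ satisfy
$$u\cdot q_i(u)\ge u\cdot q_i(u')\tag{1}$$
for all $u,u'$ in a set of full measure.

By the revelation principle, this covers every Bayes–Nash equilibrium of every game without transfers. Let $\mathrm{OPT}_n$ be the supremum of welfare over these mechanisms, and let $\mathrm{OPT}=\limsup_n \mathrm{OPT}_n/\sqrt n$. Dropping (1) gives the *first best* $\mathrm{FB}$. By the central limit theorem, $\mathrm{FB}$ equals $\gamma\|\Pi u\|$ for a single winner and $\gamma\sum_a\|u_a\|$ for referenda.

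**Definition 2.** In the *sum rule* with a finite $G$-invariant ballot set $A\subset\mathbb R^m$, each agent casts $v^i\in A$. The outcome is drawn uniformly from the maximizers of $x\cdot\sum_i v^i$ over $\Omega$. *Fixed-budget QV* is the sum rule with
$$A_B=\{v\in\mathbb Z^m:|v|^2\le B\}.$$
A Bayes–Nash equilibrium is *symmetric* if all agents use the same mixed strategy and this strategy commutes with $G$.

For a single winner, this is the mechanism of Georgescu et al. (2024). For referenda, each motion follows the sign of its total, with ties settled by a coin. Symmetric equilibria always exist. Indeed, map each $G$-invariant law on $A$ to the ballot laws of the best responses that commute with $G$. This correspondence has nonempty convex values and a closed graph, so Kakutani's theorem applies.

### 2.2 Regular priors

A random vector $X$ has *Poincaré constant* at most $C$ if $\operatorname{Var}g(X)\le C\|\nabla g(X)\|^2$ for every Lipschitz $g$.

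**Definition 3.** A $G$-invariant prior is *$L$-regular* if its coordinates are independent, and each has mean zero, a density bounded by $L$, and Poincaré constant at most $L$.

Thus the coordinates are identically distributed for a single winner. For referenda, they are symmetric about zero but may differ from issue to issue. Every centred log-concave density on the line, such as the uniform, normal or Laplace density, meets the conditions on a coordinate for some $L$.

We use three standard facts (Bakry, Gentil and Ledoux 2014). The Poincaré constant of a product is the largest constant of its factors. A finite constant implies that all moments are finite. On the line, it also forces the support to be an interval. In particular, regular priors satisfy the standing assumption.

## 3 Equilibria of fixed-budget QV

In the equilibria below, an agent's ballot points approximately along its *stake vector* $z$, which weights utilities by the chance of being pivotal. For a single winner, $z=\Pi u$. For referenda, $z=(p_1u_1,\dots,p_mu_m)$, where $p\in(0,\infty)^m$ solves
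$$p_a^{-2}=\mathbb E\left[\frac{p_a^2u_a^2}{\sum_b p_b^2u_b^2}\right]\quad\text{for all }a.\tag{2}$$
Note that $\sum_a p_a^{-2}=1$. In both formats we define
$$\mathrm{QV}=\gamma\,\mathbb E|z|.$$
Equilibria with welfare $W_{n,B}$ are said to *attain* $\mathrm{QV}$ if
$$\lim_{B\to\infty}\limsup_{n\to\infty}\left|W_{n,B}/\sqrt n-\mathrm{QV}\right|=0.$$

**Theorem 1.** *For referenda, (2) has exactly one solution. Along even $n$ and non-square $B$, every choice of symmetric equilibria attains $\mathrm{QV}$.*

*Proof sketch.* The effect of a vote is linear on the lattice generated by differences of the votes in use. The danger is that this lattice is coarse. However, agents who care mostly about one issue spend as much as they can on it and put the small remainder on another, which makes the lattice fine. The full proof is in Appendix A.2. ∎

Parity matters. If $m=2$, $n$ is odd and $B$ is large, it is an equilibrium to cast $\lfloor\sqrt{B/2}\rfloor$ votes in the preferred direction on both issues. This reproduces majority rule.

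**Theorem 2.** *Consider a single-winner election.*

*(a) Let $A$ be a ballot set with $K=\operatorname{conv}\Pi A\ne\{0\}$. Suppose that, for all $v\in A$ and $\pi\in G$, the vector $\pi v-v$ is an integer combination of differences of vertices of $K$. Then the sum rule has symmetric equilibria whose welfare divided by $\sqrt n$ tends to*
$$\gamma\,\mathbb E h_K(z)/\|\nabla h_K(z)\|.$$

*(b) Fixed-budget QV has symmetric equilibria that attain $\mathrm{QV}$. This holds along all budgets if $m\ge11$, and along $B=6k^2+6k+2$ for every $m\ge3$.*

The proof is in Appendix A.3.

## 4 QV vs all mechanisms without money

### 4.1 The main bound

Define
$$\Gamma(z)=\sup\{\mathbb E h_K(z):K\subset H\text{ compact and convex},\ \|\nabla h_K(z)\|\le1\}.$$
The unit ball gives the value $\mathbb E|z|$.

**Lemma 1.** *In both formats, $\mathrm{OPT}\le\gamma\,\Gamma(z)$. For a single winner, $\mathrm{OPT}_n/\sqrt n\to\gamma\,\Gamma(z)$.*

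*Proof sketch.* By (1), an interim outcome is the gradient of a support function. The central limit theorem bounds its $L^2$ norm. The full proof is in Appendix B.1. ∎

Cauchy–Schwarz gives $\Gamma(z)\le\|z\|$, which leaves a relative gap of order $1/m$. To do better, we use the fact that a ballot set can favour agents with large stakes only if its support function varies over the sphere. Any such variation also turns ballots away from the agents' true directions.

**Theorem 3 (Main theorem).**

*(a) In both formats, if $z$ has Poincaré constant at most $C$, then*
$$\mathrm{OPT}\le \mathrm{QV}\sqrt{1+C^2\,\mathbb E|z|^{-4}}.$$

*(b) In both formats, every $L$-regular prior satisfies $\mathrm{QV}\ge(1-C_L/m^2)\,\mathrm{OPT}$, where $C_L$ depends only on $L$.*

*(c) For a single winner, every permutation-invariant prior with a log-concave density satisfies $\mathrm{QV}\ge(1-C_0\log^2 m/m^2)\,\mathrm{OPT}$, where $C_0$ is an absolute constant.*

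*Proof.* (a) We may assume $\mathbb E|z|^{-4}<\infty$. Let $h$ be a support function, and put
$$\theta=z/|z|,\qquad c=\mathbb E h(\theta),\qquad g(z)=h(z)-c|z|,\qquad \eta=\|\nabla g(z)\|.$$
Since $g$ is positively homogeneous, $\theta\cdot\nabla g=g/|z|$, and this has mean zero by the choice of $c$. Two identities follow:
$$\|\nabla h\|^2=c^2+\eta^2,\qquad \mathbb Eg\cdot\mathbb E|z|^{-1}=-\operatorname{Cov}(g,|z|^{-1}).\tag{3}$$
The Poincaré inequality gives $\operatorname{Var}g\le C\eta^2$. Applying it to $\min(|z|^{-1},T)$ and letting $T\to\infty$ gives $\operatorname{Var}|z|^{-1}\le C\,\mathbb E|z|^{-4}$. By Jensen's inequality, $\mathbb E|z|^{-1}\ge1/\mathbb E|z|$. Hence
$$\frac{|\mathbb Eg|}{\mathbb E|z|}\le C\eta\sqrt{\mathbb E|z|^{-4}}.\tag{4}$$
By Cauchy–Schwarz and (3),
$$\frac{\mathbb Eh}{\mathbb E|z|}\le c+C\eta\sqrt{\mathbb E|z|^{-4}}\le\|\nabla h\|\sqrt{1+C^2\,\mathbb E|z|^{-4}}.$$
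Lemma 1 now gives (a).

In (b) and (c) we may assume that $m$ is large, by increasing the constants.

(b) Lemma 3 in Appendix B.2 shows that $\mathbb E|\Pi u|^{-4}=O_L(m^{-2})$ and, for referenda, that $p_{\max}^2\le32L^3p_{\min}^2$. For a single winner, apply (a) with $C=L$. For referenda, apply it with $C=Lp_{\max}^2$ and use $|z|\ge p_{\min}|u|$.

(c) The vector $z$ is log-concave on $H$. By symmetry it has mean zero and, after scaling, identity covariance. Such a vector in dimension $d$ has Poincaré constant $O(\log d)$ (Klartag 2023). It also satisfies $\Pr(|z|\le t\sqrt d)\le t^{c_0\sqrt d}$ for $t\le t_0$, with absolute constants $c_0,t_0>0$ (Paouris 2012). Thus $\mathbb E|z|^{-4}=O(m^{-2})$, and (a) applies. ∎

The guarantees survive when agents differ widely in their overall stakes. Multiplying $u$ by an independent positive factor of finite variance changes neither $p$ nor $\Gamma(z)/\mathbb E|z|$.

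### 4.2 Exact losses

Suppose the prior is regular and its coordinates are copies of a fixed variable $U$, with variance $1$ and $\kappa=\mathbb EU^4$. By the Poincaré inequality, the map $\phi'\mapsto\frac12\mathbb E[(U^2-1)\phi(U)]$ is bounded in the norm $\|\phi'(U)\|$. So there is a unique $\tau$ with $\mathbb E\tau(U)^2<\infty$ and
$$\mathbb E[\tau(U)\phi'(U)]=\tfrac12\mathbb E[(U^2-1)\phi(U)]\quad\text{for all Lipschitz }\phi.\tag{5}$$
Define
$$D=\min_{\alpha,\beta}\mathbb E(\tau(U)-\alpha-\beta U)^2.$$

**Theorem 4.** *For these priors and a single winner, as $m\to\infty$,*
$$\frac{\mathrm{OPT}}{\mathrm{FB}}=1-\frac{\kappa-1+o(1)}{8m},\qquad \frac{\mathrm{QV}}{\mathrm{OPT}}=1-\frac{D+o(1)}{2m^2}.$$
*The first expansion also holds for referenda when $U$ is symmetric.*

*Proof sketch.* We expand $|z|^{-1}$ in (3) and integrate by parts using (5). A perturbation of the ball matches the resulting bound. The full proof is in Appendix B.3. ∎

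**Example 1.** If $U$ is uniform on $[-\sqrt3,\sqrt3]$, then $\kappa=9/5$, $\tau(x)=x/2-x^3/6$ and $D=3/175$. Giving up money costs about $1/(10m)$, and using QV costs a further $3/(350m^2)$. The exponent in Theorem 3(b) is therefore tight. If $U$ is normal, then $\tau(x)=x/2$ and $D=0$.

### 4.3 Three outcomes

Weber (1978) measures the *effectiveness* of a voting system by its limiting welfare as a fraction of the first best, under independent uniform utilities. We determine the largest possible effectiveness for three outcomes.

**Theorem 5.** *For a single winner, $m=3$ and i.i.d. uniform utilities,*
$$\frac{\mathrm{OPT}}{\mathrm{FB}}=\sqrt{\frac58+\frac{3\sqrt3}{8\pi}}\approx0.912002,\qquad\frac{\mathrm{QV}}{\mathrm{FB}}=\frac12+\frac38\ln3\approx0.911980.$$
*The supremum defining $\Gamma(z)$ is attained by a set bounded by six cycloid arcs.*

The proof is in Appendix B.4. Table 2 compares QV with established systems. Its first three rows are the classical values in Weber's model, and they also follow from Theorem 2(a).

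*Table 2: Effectiveness in single-winner elections with uniform utilities.*

| | $m=3$ | $m\to\infty$ |
|---|---|---|
| 1p1v | 0.75000 | $o(1)$ |
| Borda | 0.86603 | $1-1/(2m)+o(1/m)$ |
| Approval | 0.87500 | $\sqrt3/2+o(1)$ |
| Fixed-budget QV | 0.91198 | $1-1/(10m)+o(1/m)$ |
| Best without money | 0.91200 | $1-1/(10m)+o(1/m)$ |

## 5 Conclusions and Future Work

In large elections with regular symmetric priors, no redesign of the ballot improves on fixed-budget QV by more than $O(1/m^2)$, even if the designer knows the prior. With identically distributed issues, QV's loss of order $1/m$ comes from giving up money.

Three restrictions remain. Our limits take the population to infinity first, so rates in $n$ are open. Our priors favour no outcome in advance. Finally, we analyse only symmetric equilibria, and for a single winner we prove only that good ones exist. Some selection is necessary, because unanimous voting for any fixed outcome is also an equilibrium when $n$ is large.

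---

# Supplementary Material

## A Equilibria of fixed-budget QV

### A.1 The effect of one ballot

Let $\chi(s)$ be the expected outcome of a sum rule when the total is $s$. It is bounded, continuous almost everywhere and invariant under positive scaling, and it commutes with $G$.

**Lemma 2.** *Consider a single-winner election, or one referendum on its own ($H=\mathbb R$). Let $\nu_n$ be $G$-invariant laws on a fixed finite subset of $H$, converging to $\nu$, with $\sigma^2=\mathbb E_\nu|v|^2>0$. Let $S$ be a sum of $n-1$ independent draws from $\nu_n$, and put $q_n(w)=\mathbb E\chi(S+w)$. Let $\Lambda$ be the group generated by differences of points of $\operatorname{supp}\nu$. Then, for all $w\in H$ and $\lambda\in\Lambda$,*
$$\sqrt n\,\big(q_n(w+\lambda)-q_n(w)\big)\to\gamma\lambda/\sigma.$$
*If $\pi w-w\in\Lambda$ for all $\pi\in G$, then $\sqrt n\,q_n(w)\to\gamma w/\sigma$.*

*Proof.* By telescoping, it suffices to treat $\lambda=v-v'$ with distinct $v,v'\in\operatorname{supp}\nu$. Let $N_v$ count the draws equal to $v$, and put
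$$R=\frac{N_v/\nu_n(v)}{(N_{v'}+1)/\nu_n(v')}.$$
Reindexing the multinomial sum gives
$$\mathbb E[\chi(S+w)R]=\mathbb E[\chi(S+w+\lambda)\mathbf 1\{N_{v'}\ge1\}].$$
The right side differs from $q_n(w+\lambda)$ by an exponentially small amount.

The denominator of $R$ is at least $n/2$ outside an event of exponentially small probability, and $R=O(n)$ always. So $\sqrt n(R-1)$ is bounded in $L^2$. Up to a term that tends to zero in probability, it equals
$$\xi_n=n^{-1/2}\big(N_v/\nu_n(v)-N_{v'}/\nu_n(v')\big).$$
By the central limit theorem, $(S/\sqrt n,\xi_n)$ converges in law to a centred Gaussian pair $(Z,\xi)$ with $\mathbb E[\xi Z]=\lambda$. The required limit is therefore $\mathbb E[\chi(Z)\xi]$.

Let $d=\dim H$. By symmetry, $\mathbb E[ZZ^\top]$ and $\mathbb E[\chi(Z)Z^\top]$ are multiples of the identity on $H$. Their traces are $\sigma^2$ and $\gamma\sigma$. Thus $\mathbb E[\xi\mid Z]=d\,\lambda\cdot Z/\sigma^2$ and $\mathbb E[\chi(Z)\xi]=\gamma\lambda/\sigma$.

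For the last claim, take $\lambda=\pi w-w$ and average over $\pi$. Both $\pi w$ and $q_n(\pi w)=\pi q_n(w)$ average to zero. ∎

### A.2 Proof of Theorem 1

Write $\theta(p)$ for the unit vector in the direction of $(p_au_a)_a$. Suppose $p$ and $p'$ both solve (2), and let $a$ maximize $p_a/p'_a$. Then $|\theta_a(p)|\ge|\theta_a(p')|$ pointwise, so (2) gives $p_a\le p'_a$. Hence $p\le p'$ in every coordinate, and exchanging roles gives $p=p'$. Existence follows from Step 5.

Fix a non-square $B$, and let $k=\lfloor\sqrt B\rfloor$. Take any sequence of symmetric equilibria with $n$ even. Pass to a subsequence on which the strategies converge weak-* in $L^\infty$, so that the ballot laws $\nu_n$ converge to some $\nu$. Let $\nu_{n,a}$ and $\nu_a$ be the marginals, with standard deviations $\sigma_{n,a}$ and $\sigma_a$. With $S_a$ the other agents' total on issue $a$, put
$$\psi_{n,a}(x)=\gamma^{-1}\sqrt n\;\mathbb E\operatorname{sgn}(S_a+x).$$
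This function is odd and nondecreasing. Each agent maximizes $\sum_au_a\psi_{n,a}(v_a)$, and $W_{n,B}/\sqrt n$ is $\gamma$ times the expected maximum.

*Step 1: an extra vote matters.* Since $n$ is even and votes are symmetric, a sum of $n-2$ votes on $a$ has the law of $T-T'$, where $T,T'$ are i.i.d. and centred with variance at most $n\sigma_{n,a}^2$. By Chebyshev's inequality and Cauchy–Schwarz,
$$\Pr(T=T')=\sum_j\Pr(T=j)^2\ge\frac{9/16}{1+4\sqrt n\,\sigma_{n,a}}.$$
Raising a vote from $x$ to $x+1$ raises the sign by one when $S_a=-x$. Therefore
$$\psi_{n,a}(x+1)-\psi_{n,a}(x)\ge\frac{9}{16\gamma}\cdot\frac{\sqrt n\,\nu_{n,a}(x)}{1+4\sqrt n\,\sigma_{n,a}}.\tag{6}$$

*Step 2: every $\sigma_a$ is positive.* If $\sigma_b>0$, Lemma 2 and monotonicity show that $\psi_{n,b}(x)$ is bounded in $n$ for each $x$. Ballots in $\operatorname{supp}\nu$ vanish on all other issues, so they give each type a bounded payoff. If $\sigma_a=0$, then (6) gives $\psi_{n,a}(1)\to\infty$. Every type with $u_a\ne0$ then eventually prefers one of $\pm e_a$ to all ballots in $\operatorname{supp}\nu$. This forces $\nu_n(\operatorname{supp}\nu)\to0$, a contradiction.

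*Step 3: limit payoffs.* On a further subsequence, $\psi_{n,a}\to\Psi_a$ pointwise on $\mathbb Z$. Under the limit strategy, $v$ almost surely maximizes $\sum_au_a\Psi_a(v_a)$ over $A_B$, since each type eventually stops using any other ballot. By (6),
$$\Psi_a(x+1)>\Psi_a(x)\quad\text{for }x\in\operatorname{supp}\nu_a.\tag{7}$$
Let $\ell_a$ be the greatest common divisor of the differences of points of $\operatorname{supp}\nu_a$. By Lemma 2, $\Psi_a(x)=x/\sigma_a$ on $\ell_a\mathbb Z$. Monotonicity gives
$$|\Psi_a(x)-x/\sigma_a|\le\ell_a/\sigma_a\quad\text{for all }x\in\mathbb Z.\tag{8}$$

*Step 4: the lattice is fine.* Fix $a\ne b$, and consider the nonempty open cone
$$u_a>M\sum_{c\ne a}|u_c|,\qquad u_b>M\sum_{c\ne a,b}|u_c|.$$
There are finitely many ballots, so for large $M$ these types maximize $(\Psi_a(v_a),\Psi_b(v_b))$ lexicographically. The cone has positive probability, so some $v\in\operatorname{supp}\nu$ is a lexicographic maximizer.

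If $v_a<k$, then $(v_a+1)e_a$ is better by (7). Hence $v_a=k$. Let $j=\lfloor\sqrt{B-k^2}\rfloor$. If $v_b<j$, then $ke_a+(v_b+1)e_b$ is better, so $v_b=j$. As $B$ is not a square, $1\le j\le\sqrt{2k}$. Both $j$ and $-j$ lie in $\operatorname{supp}\nu_b$, and so $\ell_b\le2\sqrt{2k}$ for every $b$.

*Step 5: large budgets.* Put $\hat p_a=\sqrt B/\sigma_a$, $\hat z=(\hat p_au_a)_a$ and $\varepsilon=2\sqrt{2km/B}$. Then $\varepsilon\to0$ as $B\to\infty$. By (8) and Step 4, every $w\in A_B$ satisfies
$$\Big|\sum_au_a\Psi_a(w_a)-\hat z\cdot w/\sqrt B\Big|\le\varepsilon|\hat z|.$$
Rounding $\sqrt B\,\theta(\hat p)$ towards zero gives a ballot $w$ with $\hat z\cdot w/\sqrt B\ge(1-\varepsilon)|\hat z|$. So the maximal payoff is within $2\varepsilon|\hat z|$ of $|\hat z|$, and along our subsequence
$$W_{n,B}/\sqrt n\to(1+O(\varepsilon))\,\gamma\,\mathbb E|\hat z|.$$
The chosen ballot satisfies $\hat z\cdot v/\sqrt B\ge(1-3\varepsilon)|\hat z|$, whence $|v/\sqrt B-\theta(\hat p)|^2\le6\varepsilon$. It follows that
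$$\hat p_a^{-2}=\mathbb Ev_a^2/B=\mathbb E\theta_a(\hat p)^2+O(\sqrt\varepsilon).$$
Every $\hat p_a$ is at least $1$. For the largest one, $\theta_a(\hat p)^2\ge u_a^2/|u|^2$, so it stays bounded as $B\to\infty$. Hence $\hat p$ has limit points in $(0,\infty)^m$, and each solves (2). By uniqueness, $\hat p\to p$ for every choice of equilibria and subsequences. ∎

### A.3 Proof of Theorem 2

(a) Only projected ballots affect the outcome, so we replace $A$ by $\Pi A$. A strategy lifts back by choosing uniformly among preimages.

Let $\nu_0$ be the law of $\nabla h_K(z)$. By the standing assumption, its support is the vertex set of $K$. Let $\mathcal N$ be the compact convex set of $G$-invariant laws $\nu\ge\nu_0/2$ on $A$, and let $\sigma(\nu)^2=\mathbb E_\nu|v|^2$. By Lemma 2 and compactness, when the other ballots have law $\nu$,
$$\sqrt n\,q_n(w)-\gamma w/\sigma(\nu)\to0$$
uniformly in $\nu\in\mathcal N$ and $w\in A$.

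A best response can therefore differ from $\nabla h_K(z)$ only if the two largest of the numbers $z\cdot w$, $w\in A$, are within $o(1)|z|$ of each other. This event has probability $o(1)$, uniformly in $\nu$. For large $n$, the best-response correspondence thus maps $\mathcal N$ into itself, and Kakutani's theorem gives symmetric equilibria with $\nu_n\to\nu_0$. Their welfare is $n\,\mathbb E\max_wz\cdot q_n(w)$, which has the stated asymptotics.

(b) We find $v^*\in A_B$ that maximizes $|\Pi v|^2=|v|^2-(\sum_av_a)^2/m$ and has two coordinates differing by one.

- If $B=6k^2+6k+2$, take $v^*=(k+1,k,-2k-1,0,\dots,0)$.
- If $m\ge11$ and $B$ is even, write $(B-2)/2=c_1^2+\dots+c_4^2$ by Lagrange's theorem. Take $v^*=(1,-1,c_1,-c_1,\dots,c_4,-c_4,0,\dots,0)$.
- If $m\ge11$ and $B$ is odd, do the same with $(B-1)/2$, replacing the second entry by $0$. This is a maximizer, because any $v$ with $|v|^2=B$ has an odd coordinate sum.

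Then $\Pi v^*$ and its permutations are vertices of $K$. Their differences include every $e_a-e_b$, so (a) applies. Rounding towards zero shows that $h_K(z)/|z|$ lies in $[\sqrt B-\sqrt m,\sqrt B]$, and hence so does $|\nabla h_K(z)|$. The limit in (a) therefore tends to $\gamma\,\mathbb E|z|$ as $B\to\infty$. ∎

## B QV vs all mechanisms without money

### B.1 Proof of Lemma 1

Take mechanisms $f_n$, along a subsequence of $n$, whose welfare divided by $\sqrt n$ tends to $\mathrm{OPT}$. Averaging over permutations of the agents and over $G$ preserves (1) and welfare. So we may assume that all agents have the same interim outcome $q$, and that it commutes with $G$. In particular, $\mathbb Eq=0$.

Put $Q_n=\sqrt n\,q$, so that welfare is $\sqrt n\,\mathbb E[u\cdot Q_n]$. The variables $q(u^i)$ are projections of $f_n$ onto mutually orthogonal subspaces, so $\|Q_n\|^2\le\mathbb E|f_n|^2\le m$. Pass to a weak limit $Q$ in $L^2$. It also commutes with $G$, and $\mathrm{OPT}=\mathbb E[u\cdot Q]$.

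For each fixed $Y\in L^2$ with mean zero,
$$\mathbb E[Q_n\cdot Y]=\mathbb E\Big[f_n\cdot\frac{\sum_iY(u^i)}{\sqrt n}\Big]\le\mathbb E\max_{x\in\Omega}\ x\cdot\frac{\sum_iY(u^i)}{\sqrt n}.$$
By the central limit theorem and uniform integrability, $\mathbb E[Q\cdot Y]\le\mathbb E\max_xx\cdot Z_Y$, where $Z_Y$ is a centred Gaussian vector with the covariance of $Y$.

- For a single winner, take $Y=Q$, whose covariance is a multiple of $\Pi$. This gives $\|Q\|\le\gamma$. Put $\tilde Q=Q$.
- For referenda, take $Y=Q_ae_a$, where $Q_a$ is the $a$-th coordinate of $Q$. This gives $\|Q_a\|\le\gamma$. Put $\tilde Q=(Q_a/p_a)_a$, and recall that $\sum_ap_a^{-2}=1$.

In both cases, $\|\tilde Q\|\le\gamma$ and $u\cdot Q=z\cdot\tilde Q$.

By Mazur's lemma, $Q$ is an $L^2$ limit of finite convex combinations $Q'$ of the maps $Q_n$. Each $Q'$ is bounded and satisfies (1). Rescale it to $\tilde Q'$ as above, and let $K$ be the closed convex hull of its values on the full-measure set in (1). Then $\tilde Q'$ maximizes $z\cdot v$ over $K$, so it equals $\nabla h_K(z)$ almost surely. Hence $\mathbb E[z\cdot\tilde Q']\le\Gamma(z)\|\tilde Q'\|$. Passing to the limit gives $\mathrm{OPT}\le\gamma\,\Gamma(z)$.

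For the converse with a single winner, average any support function over $G$. The result is a support function $h$ with the same mean and no larger gradient norm. Approximate the corresponding set by $G$-invariant polytopes. Their support functions converge to $h$, and their gradients converge boundedly and almost everywhere to $\nabla h$. Theorem 2(a), applied to their vertex sets, gives $\liminf_n\mathrm{OPT}_n/\sqrt n\ge\gamma\,\Gamma(z)$. ∎

### B.2 Estimates for regular priors

**Lemma 3.** *For an $L$-regular prior and $m\ge10$, we have $\mathbb E|\Pi u|^{-4}=O_L(m^{-2})$. For referenda, also $p_{\max}^2\le32L^3p_{\min}^2$.*

*Proof.* Let $X\in\mathbb R^d$ have independent coordinates with densities at most $L$. The volume formula for a ball gives
$$\Pr(|X|\le t\sqrt d)\le(\sqrt{2\pi e}\,Lt)^d.$$
Integrating, $\mathbb E|X|^{-4}=O_L(d^{-2})$ for $d\ge5$. For referenda, take $X=u$. For a single winner, take $X_j=u_{2j-1}-u_{2j}$ for $j\le m/2$, and use $|\Pi u|^2\ge|X|^2/2$.

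Regularity gives $\mathbb Eu_a^2\le L$ and $\mathbb E|u_a|\ge1/(4L)$. Let $a\ne b$ satisfy $p_a\ge p_b$, and put $R=\sum_{c\ne a,b}z_c^2$. By Jensen's inequality and Cauchy–Schwarz respectively,
$$\mathbb E\Big[\frac{z_b^2}{|z|^2}\,\Big|\,R\Big]\le\frac{Lp_a^2}{Lp_a^2+R},\qquad \mathbb E\Big[\frac{z_a^2}{|z|^2}\,\Big|\,R\Big]\ge\frac{p_a^2/(16L^2)}{2Lp_a^2+R}.$$
Taking expectations and using (2) gives $p_b^{-2}\le32L^3p_a^{-2}$. ∎

### B.3 Proof of Theorem 4

*First order.* For referenda with identical issues, $p_a=\sqrt m$ solves (2). So in both formats, $\mathrm{QV}/\mathrm{FB}=\mathbb EX$ with $X=|z|/\|z\|$. As $\mathbb EX^2=1$,
$$1-\mathbb EX=\frac12\,\mathbb E\frac{(X^2-1)^2}{(X+1)^2}.$$
Recall that $|\Pi u|^2=\sum_au_a^2-(\sum_au_a)^2/m$ for a single winner. In both formats, $\sqrt m(X^2-1)$ therefore converges in law to $N(0,\kappa-1)$ and has bounded fourth moment. Hence $m(1-\mathbb EX)\to(\kappa-1)/8$. Since $\mathrm{QV}\le\mathrm{OPT}$, Theorem 3(b) gives the first expansion.

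*An expansion of (3).* From now on $z=\Pi u$. For a function $\phi$ on $\mathbb R$, let $\phi^\perp$ be its residual after projection onto the affine functions, in $L^2$ of the law of $U$. Thus $D=\mathbb E\tau^\perp(U)^2$. Functions on $\mathbb R$ act on vectors coordinatewise.

Let $g$ be Lipschitz and positively homogeneous on $H$, with $\mathbb E[g/|z|]=0$ and $\eta=\|\nabla g\|$. The second identity in (3) and the bound (4) use only these properties. We claim that, uniformly in $g$,
$$\frac{\mathbb Eg}{\mathbb E|z|}=\frac1m\left(\mathbb E\Big[\nabla g\cdot\frac{\tau^\perp(u)}{\sqrt m}\Big]+o(1)\,\eta\right).\tag{9}$$

For $y>0$,
$$0\le\frac1y-1+\frac{y^2-1}2=\frac{(y-1)^2(y+2)}{2y}\le\frac{(y^2-1)^2}{y}.$$
Take $y=|z|/\sqrt m$. Then $\mathbb E(y^2-1)^8=O(m^{-4})$, and $\mathbb Ey^{-4}=O(1)$ by Lemma 3. So the right side has $L^2$ norm $O(1/m)$. Put $\Delta=\sum_a(u_a^2-1)$, which differs from $|z|^2-m$ by $O(1)$ in $L^2$. We obtain
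$$\Big\|\,|z|^{-1}-m^{-1/2}+\tfrac12m^{-3/2}\Delta\,\Big\|=O(m^{-3/2}).$$
Insert this in (3), use $\operatorname{Var}g\le L\eta^2$, and apply (5) in each coordinate:
$$\mathbb Eg\cdot\mathbb E|z|^{-1}=m^{-3/2}\big(\tfrac12\mathbb E[g\Delta]+O(\eta)\big)=m^{-3/2}\big(\mathbb E[\nabla g\cdot\tau(u)]+O(\eta)\big).$$
The gradient $\nabla g$ is orthogonal to constant vectors. Also $\mathbb E[\nabla g\cdot u]=\mathbb Eg=O(\eta)$, by homogeneity and (4). So we may replace $\tau$ by $\tau^\perp$. Finally, $\mathbb E|z|\cdot\mathbb E|z|^{-1}\to1$, which proves (9).

*Upper bound.* Decompose a support function as $h=c|z|+g$, as in Theorem 3. By (9) and (3),
$$\frac{\mathbb Eh}{\mathbb E|z|}\le c+\frac{\sqrt D+o(1)}m\,\eta\le\|\nabla h\|\sqrt{1+\frac{D+o(1)}{m^2}}.$$

*Lower bound.* Fix a smooth, compactly supported $\Phi:\mathbb R\to\mathbb R$. Put $\theta=z/|z|$ and
$$x=\sqrt m\,\theta,\qquad\delta=\frac1m\sum_a\Phi(x_a),\qquad g=|z|(\delta-\mathbb E\delta),\qquad h=|z|+g/m.$$
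Let $P$ be the projection onto $H\cap\theta^\perp$. At a unit vector, the Hessian of $|z|$ is $P$, and that of $g$ is
$$P\Big[\operatorname{diag}\Phi''(x)+\Big(\delta-\mathbb E\delta-\frac1m\sum_ax_a\Phi'(x_a)\Big)I\Big]P.$$
The bracket is bounded in operator norm independently of $m$. So for large $m$, the function $h$ is convex and hence a support function.

Next,
$$\nabla g=(\delta-\mathbb E\delta)\theta+m^{-1/2}P\,\Phi'(x).$$
By the law of large numbers, $|x-u|/\sqrt m$ and $\delta-\mathbb E\delta$ tend to zero in probability. Likewise, the averages of $\Phi'(x_a)$ and $x_a\Phi'(x_a)$ tend to $\mathbb E\Phi'(U)$ and $\mathbb E[U\Phi'(U)]$. With $\phi=(\Phi')^\perp$, it follows that $|\nabla g-\phi(u)/\sqrt m|\to0$ in probability. The convergence also holds in $L^2$, since $|\nabla g|$ is bounded and $|\phi(u)|^2/m$ is uniformly integrable. Now (3) and (9) give
$$\frac{\Gamma(z)}{\mathbb E|z|}\ge\frac{\mathbb Eh}{\mathbb E|z|\,\|\nabla h\|}=1+\frac{\mathbb E[\phi(U)\tau^\perp(U)]-\frac12\mathbb E\phi(U)^2+o(1)}{m^2}.$$
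The derivatives $\Phi'$ are dense in $L^2$ of the law of $U$. Indeed, any smooth compactly supported function can be given integral zero by adding a wide bump of arbitrarily small height. Letting $\phi\to\tau^\perp$ makes the coefficient tend to $D/2$. By Lemma 1, $\mathrm{OPT}/\mathrm{QV}=\Gamma(z)/\mathbb E|z|$, which completes the proof. ∎

### B.4 Proof of Theorem 5

Take utilities uniform on an interval of length one, so that $\|z\|^2=1/6$. As in Appendix B.1, it suffices to consider permutation-invariant support functions $h$. We may then condition on $u_1\ge u_2\ge u_3$.

Let $e=(1,0,-1)/\sqrt2$ and $e'=(-1,2,-1)/\sqrt6$, and write $z=s(e+te')$. Here $s=(u_1-u_3)/\sqrt2$, and $t$ is independent of $s$ and uniform on $[-1/\sqrt3,1/\sqrt3]$. Moreover, $\mathbb Es/\|z\|=\sqrt3/2$. Therefore
$$\frac{\mathrm{QV}}{\mathrm{FB}}=\frac{\sqrt3}2\,\mathbb E\sqrt{1+t^2}=\frac12+\frac38\ln3.$$

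Put $y(t)=h(e+te')$. Then $\mathbb Eh=\mathbb Es\cdot\mathbb Ey$ and $\nabla h=(y-ty')e+y'e'$. Thus $\|\nabla h\|^2=\langle y,y\rangle$, where
$$\langle y,w\rangle=\mathbb E[(y-ty')(w-tw')+y'w'].$$
Let $\beta=\sqrt3/\pi$, and define
$$y_*(t)=\tfrac12+\beta(1+t\arctan t),\qquad J(t)=\beta\arctan t-t/2.$$
Direct differentiation gives $y_*-ty_*'=1+J'$ and $y_*'-t(y_*-ty_*')=J$. Since $J(\pm1/\sqrt3)=0$, every Lipschitz $w$ satisfies
$$\langle y_*,w\rangle=\mathbb E[w+(Jw)']=\mathbb Ew.$$
By Cauchy–Schwarz, $\mathbb Ey\le\sqrt{\mathbb Ey_*}\sqrt{\langle y,y\rangle}$, with equality at $y=y_*$. Integration gives $\mathbb Ey_*=5/6+\sqrt3/(2\pi)$.

It remains to check that $y_*$ comes from a support function. At angle $\varphi\in[-\pi/6,\pi/6]$ from $e$, its homogeneous extension takes the value
$$\bar h(\varphi)=(\tfrac12+\beta)\cos\varphi+\beta\varphi\sin\varphi$$
on the unit circle. We have $\bar h+\bar h''=2\beta\cos\varphi>0$ and $\bar h'(\pm\pi/6)=0$. The six reflected copies therefore join into a continuously differentiable support function. In the basis $(e,e')$, the boundary of the corresponding set is traced by
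$$\Big(\tfrac12+\tfrac\beta2(1+\cos2\varphi),\ \tfrac\beta2(2\varphi+\sin2\varphi)\Big),$$
which is a cycloid arc. A rescaling of this set attains $\Gamma(z)$, and Lemma 1 gives
$$\frac{\mathrm{OPT}}{\mathrm{FB}}=\frac{\sqrt3}{2}\sqrt{\mathbb Ey_*}=\sqrt{\frac58+\frac{3\sqrt3}{8\pi}}.\qquad∎$$
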